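# Future Inputs as State Labels: Finite-Time Identification and Control of Unstable LTI Modes Through an Unknown Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown linear time-invariant (LTI) plant that is kept bounded by an unknown controller and observed through an unknown, possibly nonlinear sensor. The learner has one trajectory of length $N$ and never sees the state. Whatever the controller, a non-causal finite impulse response (FIR) filter of the future inputs measures the present unstable state without bias, up to an exponentially small tail. We prove three results, assuming bounded signals, sub-Gaussian martingale noise, controllable unstable modes and a known bound on their reverse-time decay. First, a fixed linear readout of an input forecast estimates the unstable state as well as the best decoder in a given class, up to $\tilde{\mathcal O}(1/N)$ in mean square. Second, given the number of unstable modes, this readout and the unstable dynamics can be computed from the input and an injected excitation alone. The error is $\tilde{\mathcal O}(N^{-1/2})$ divided by an observed singular value. Third, suppose that the class contains an exact decoder, and that the unknown controller is a backup which acts only outside a sufficiently large region and restores the state in bounded time. Then the learner can take over the loop with polylogarithmically many interventions and $\tilde{\mathcal O}(\sqrt N)$ excess input energy, with no mixing or instrument-strength assumption. The order $\sqrt N$ is optimal. The results concern only modes outside the unit circle, the degree of the polylogarithm grows with the dimensions, and the algorithms are not computationally efficient.

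*Key words:* Closed-loop identification; Unstable LTI systems; Non-causal FIR; Nonlinear observations; Regret.

## 1 Introduction

Most finite-sample results for linear systems assume that the learner measures the state or a linear function of it (Oymak and Ozay, 2019; Simchowitz and Foster, 2020). An unstable plant adds a further constraint, since its data must be collected under feedback. Al-Tawaha et al. (2026) ask how little the learner needs to know about that feedback. They combine the non-causal FIR models of Aljanaideh and Bernstein (2017) with an injected excitation and dispense with knowledge of the controller. Their bound assumes a linear sensor, a concentration property of the closed loop, and a strong instrument.

The sensor is often as poorly known as the controller, for example when a human operator balances a plant in front of a camera. Dean and Recht (2021) learn such a sensor for known dynamics from labels supplied by a second sensor. Mhammedi et al. (2020) need neither the dynamics nor labels. Their main theorem, however, requires a *stable* plant, Gaussian noise, and on the order of $\varepsilon^{-6}$ independent trajectories for an $\varepsilon$-optimal policy. They single out stability and Gaussianity as restrictions to be removed. More recently, Toso et al. (2026) and Lutkus et al. (2026) analyze losses that make linear encoders retain unstable modes. Zhang et al. (2026) prove population-level identifiability for invertible sensors and linear Gaussian dynamics.

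The obstacle for unstable plants is circular. Decoding the state seems to require a model, fitting a model seems to require the state, and every experiment passes through a controller that we cannot describe. We break the circle by applying the non-causal expansion to the *state*. A controller that keeps the plant bounded must eventually cancel the present unstable state. Its later inputs therefore reveal that state.

**Contributions.** All results assume bounded signals and Assumptions 2.1–2.3.

- **State estimation without labels.** For any sensor and controller, a fixed readout of an online input forecast competes with the best decoder in a given class. The excess mean-square error is $\tilde{\mathcal O}(1/N)$. Neither the controller nor the decoder has to be realizable (Theorem 3.1).

- **Identification without outputs.** The input–excitation cross-covariance, which Al-Tawaha et al. invert, is nearly singular for every unstable plant at long horizons. Its near-kernel determines the unstable dynamics whenever the next singular value is large (Theorem 3.2). For passive data some such condition is necessary (Example 4.2).

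- **Taking over the loop.** The main result is Theorem 3.6. Given an exact decoder in the class and a backup controller that leaves enough room, the learner creates the required singular-value gap itself. It then uses only $\tilde{\mathcal O}(\sqrt N)$ more input energy than the optimal state feedback. For fixed dimensions it needs polylogarithmically many interventions, and the size of the class enters only a lower-order term. Theorem 3.7 gives lower bounds.

We know of no earlier regret bound for an unstable plant observed through a general decoder class on one trajectory. The result does not subsume Mhammedi et al. (2020), who treat state costs, need no backup controller, and give an oracle-efficient algorithm.

Several ingredients are known. The identity in Section 2.1 is the control counterpart of present-value budget balance (Hansen et al., 1991). The small singular values in Section 2.2 are an instance of the splitting phenomenon for Toeplitz matrices (Böttcher and Silbermann, 1999). The forecaster adapts the expert evaluators of Chernov and Vovk (2009), with delay handled as in Weinberger and Ordentlich (2002). The intervention protocol resembles that of Kelly et al. (2019).

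## 2 Background and Preliminaries

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad u(k)\in\mathbb R^p. \tag{1}$$
The learner records an observation $y(k)$, the input $u(k)$ and an excitation $c(k)\in\mathbb R^p$. No model is imposed on $y$. Timing is described by $\sigma$-fields $\mathcal F_k\subset\mathcal F_k^+\subset\mathcal F_{k+1}$, where $x(k),y(k)$ are $\mathcal F_k$-measurable and $c(k),u(k)$ are $\mathcal F_k^+$-measurable. This includes the usual experiment $u=f+c$, with any nonlinear or time-varying causal feedback $f$.

Choose coordinates in which $A=\operatorname{diag}(A_s,A_u)$, where $A_u\in\mathbb R^{n\times n}$ carries the eigenvalues outside the closed unit disk. Partition $x$, $B$ and $w$ accordingly.

**Assumption 2.1.** $n\ge1$, and $(A_u,B_u)$ is controllable.

Define the reverse-time pair $A_r=A_u^{-1}$, $B_r=-A_u^{-1}B_u$. Its controllability Gramian is positive definite, and we choose the coordinates of $x_u$ to make it the identity. Then
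$$A_rA_r^\top+B_rB_r^\top=I,\qquad\text{so}\quad\|A_r\|,\|B_r\|\le1. \tag{2}$$
These coordinates are unique up to an orthogonal matrix. All norms are Euclidean or spectral.

**Assumption 2.2.** For a known $M>0$ and all vectors $v$,
$$\mathbb E[e^{v^\top c(k)}\mid\mathcal F_k]\le e^{M^2\|v\|^2/2},\qquad \mathbb E[e^{v^\top w(k)}\mid\mathcal F_k^+]\le e^{M^2\|v\|^2/2}.$$

**Assumption 2.3.** The learner knows $N\ge2$ and a preview horizon $d\le N$ such that $\|A_r^d\|\le1/N$ and $pd>n$.

For a fixed plant, $d=\mathcal O(\log N)$ suffices. Closed-loop stability enters through the event
$$\mathcal B=\{\|x(k)\|,\|u(k)\|,\|c(k)\|,\|w(k)\|\le M\ \text{ for }0\le k\le N+d\}.$$
For $\delta\in(0,1)$, a statement holds *with confidence* $1-\delta$ if the probability that $\mathcal B$ occurs and the statement fails is at most $\delta$. In a stable linear Gaussian loop, $\mathbb P(\mathcal B)\ge1-\delta$ for some $M=\mathcal O(\sqrt{\log(N/\delta)})$.

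### 2.1 Non-causal FIR representation of the unstable state

Equation (1) gives $x_u(k)=A_rx_u(k+1)+B_ru(k)-A_rw_u(k)$. Define
$$\theta=[B_r\ \ A_rB_r\ \cdots\ A_r^{d-1}B_r],\qquad \phi(k)=[u(k)^\top\ \cdots\ u(k+d-1)^\top]^\top .$$
Iterating $d$ times yields
$$\theta\phi(k)=x_u(k)+\eta(k)-A_r^dx_u(k+d),\qquad \eta(k)=\sum_{j=0}^{d-1}A_r^{j+1}w_u(k+j). \tag{3}$$
Here $\mathbb E[\eta(k)\mid\mathcal F_k]=0$, and the last term has norm at most $M/N$ on $\mathcal B$. Thus $\theta\phi(k)$ is a noisy label for $x_u(k)$ under every controller. By (2),
$$\theta\theta^\top=I-A_r^d(A_r^d)^\top, \tag{4}$$
so the rows of $\theta$ are nearly orthonormal.

### 2.2 Instrumental-variable estimation without outputs

Stack the excitation into $\phi_c(k)$ in the same way. Suppose for a moment that $c$ is white with covariance $\sigma_c^2I$ and that $\sup_k\|\mathbb E\,x_u(k)x_u(k)^\top\|\le\Gamma$. Both $x_u(k)$ and $\eta(k)$ are uncorrelated with $\phi_c(k)$, so (3) gives
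$$\|\theta\,\mathbb E[\phi(k)\phi_c(k)^\top]\|\le\sigma_c\sqrt\Gamma\,\|A_r^d\|.$$
Up to block order, this expectation is the matrix $R_{uc}$ of Al-Tawaha et al. (2026) with total horizon $d$. For an unstable plant, their instrument strength $\sigma_{\min}(R_{uc})$ therefore decays exponentially with the horizon. We use the weak directions as the estimate.

A *window* is a set of $T$ consecutive times in $\{0,\dots,N-1\}$. Summing over a window, define
$$\hat R=\frac1T\sum_k\phi(k)\phi_c(k)^\top,\qquad \hat\Sigma_c=\frac1T\sum_k\phi_c(k)\phi_c(k)^\top.$$
Let $\hat s_1\le\dots\le\hat s_{pd}$ be the singular values of $\hat R$. Let the rows of $\hat\theta$ be the left singular vectors for $\hat s_1,\dots,\hat s_n$, and let $\hat B_r$ be the first $p$ columns of $\hat\theta$. Set
$$\hat A_r=\hat\theta S\hat\theta^\top,\qquad \hat K=\hat B_r^\top\hat\theta,\qquad K_\star=B_r^\top\theta, \tag{5}$$
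where $S$ has blocks $I_p$ on its first block subdiagonal and zeros elsewhere.

### 2.3 Recursive forecasting with a $d$-sample delay

Let $\mathcal G$ be a finite class of feature maps. Each $g\in\mathcal G$ computes a vector $g(k)\in\mathbb R^q$ with $\|g(k)\|\le1$ from $y(k)$ and the earlier data. A *decoder* is a map $\Theta g(k)$, where $g\in\mathcal G$ and each row of $\Theta\in\mathbb R^{n\times q}$ has norm at most $M$.

Since $\theta$ is unknown, we forecast $\phi(k)$ so as to compete in every direction at once. Take a $1/N$-net of the unit ball of $\mathbb R^{pd}$ and an $M/N$-net of the ball of radius $M$ in $\mathbb R^q$. An *expert* is a triple $\iota=(t,\beta,g)$, with $t$ and $\beta$ in these nets and $g\in\mathcal G$. There are at most $(3N)^{pd+q}|\mathcal G|$ experts.

Start with weights $\pi_\iota(k)=1$ for $k<d$, and forecast
$$\hat\phi(k)=\arg\min_{\|V\|\le M\sqrt d}\ \sum_\iota\pi_\iota(k)\big(t^\top V-\beta^\top g(k)\big)^2. \tag{6}$$
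Put $D_\iota(k)=\beta^\top g(k)-t^\top\hat\phi(k)$ and $Z_\iota(k)=t^\top(\phi(k)-\hat\phi(k))$. At time $k+d$ the vector $\phi(k)$ is known, and we update
$$\pi_\iota(k+d)=\pi_\iota(k)\exp\!\Big(\frac{4D_\iota(k)Z_\iota(k)-D_\iota(k)^2}{64M^2d}\Big). \tag{7}$$

## 3 Finite-Time Guarantees for Estimation and Control

Define
$$H=\log|\mathcal G|+(pd+q)\log(3N)+\log\frac{pd}{\delta},\qquad H_0=pd+\log\frac N\delta,\qquad \varepsilon_T=21M^2d^{3/2}\sqrt{\frac{H_0}{T}}.$$

**Theorem 3.1.** Under Assumptions 2.1–2.3, with confidence $1-\delta$,
$$\sum_{k<N}\|\theta\hat\phi(k)-x_u(k)\|^2\le\min_{g,\Theta}\sum_{k<N}\|\Theta g(k)-x_u(k)\|^2+52\,nM^2d^2H,$$
where the minimum is over all decoders.

**Proof.** See Appendix A. ∎

No excitation is needed here. The inputs may also depend on the forecasts themselves, so the guarantee remains valid when the learner changes the state distribution.

**Theorem 3.2.** Under Assumptions 2.1–2.3, with confidence $1-\delta$, the following holds for every window. We have $\hat s_n\le2\varepsilon_T$. Moreover, with $\gamma=\varepsilon_T/\hat s_{n+1}$, there is an orthogonal $O$ such that
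$$\|\theta-O\hat\theta\|\le3\gamma,\quad \|B_r-O\hat B_r\|\le3\gamma,\quad \|A_r-O\hat A_rO^\top\|\le7\gamma,\quad \|\hat K-K_\star\|\le6\gamma .$$

**Proof.** See Appendix B. ∎

Given $n$, the number $\gamma$ is computed from the data. The next result bounds $\hat s_{n+1}$ from below when the feedback is close to linear.

**Proposition 3.3.** Let Assumptions 2.1–2.3 hold. Fix a matrix $[K_s\ K_u]$, and put
$$\Delta(k)=u(k)-c(k)-K_sx_s(k)-K_ux_u(k),\qquad L=1+d\|K_u\|+(1+\|B_s\|)\sum_{j<d}\|K_sA_s^j\|.$$
With confidence $1-\delta$, every window satisfies
$$\hat s_{n+1}\ge\frac{\lambda_{\min}(\hat\Sigma_c)-Md\sqrt{E/T}}{L}-\varepsilon_T,$$
where $E$ is the sum of $\|\Delta(k)\|^2$ over the window and the next $d-1$ times.

**Proof.** See Appendix B. ∎

Under an unknown linear state feedback, $E=0$. If also $A_s$ is stable and the excitation is i.i.d. with positive definite covariance, the unstable dynamics are identified at rate $\tilde{\mathcal O}(N^{-1/2})$ with no output at all.

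We now let the learner drive the plant, with the unknown controller as a backup.

**Assumption 3.4.** Some decoder satisfies $\Theta g(k)=x_u(k)$ for all $k$.

**Assumption 3.5.** After drawing $c(k)$, the learner issues a command $a(k)$. The plant receives $u(k)=a(k)$ except during *interventions*. These are disjoint intervals of at most $\tau$ steps in which the unknown controller chooses $u$. There are constants $r_0,r_1,\bar w,\nu>0$ such that:

1. An intervention starts at time $k$ only if $\|x_u(k)\|>r_1$ or $\|a(k)\|>r_1+\nu$.
2. $\|x_u\|\le r_0$ at time $0$ and at the first time after each intervention.
3. $\|w_u(k)\|\le\bar w$, and $r_0+(\bar w+\nu\|B_u\|)\sum_{j\ge0}\|A_r^j\|\le r_1\le M-\nu$.

The learner knows $\tau$ and $\nu$.

*Interpretation.* Condition 3 makes the backup tolerate the optimal feedback implemented with error $\nu$. For example, suppose $A_s$ is stable and the noise is bounded. A backup that answers each threshold crossing with $n$ deadbeat inputs then satisfies Assumption 3.5 and keeps the state and input bounded, for large enough $r_0,r_1,M$.

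Assumption 3.4 also accommodates noisy sensors when the controller uses only the recorded data. The conditional mean of the state then obeys (1), with the innovation as noise. If the assumptions are imposed on that process, Assumption 3.4 asks that the class contain the optimal filter.

Without an output model, the natural quadratic cost is input energy, as in minimum-energy stabilization (Braslavsky et al., 2007). Define
$$\mathrm{Reg}_N=\sum_{k<N}\|u(k)\|^2-\sum_{k<N}\|w_u(k)\|^2 .$$
The second sum is the energy of the optimal controller $u=B_r^\top x_u$, which knows the plant and sees the state, up to boundary and zero-mean terms. See (C.1).

*The algorithm.* Set
$$\sigma=\frac{\nu}{4\sqrt p},\qquad s_0=\frac{\sigma^2}{8d},\qquad \kappa_0=\frac{\sigma^2}{8M^2d^{3/2}},$$
$$E_1=52pM^2d^3H,\qquad I_0=1+\frac{4E_1}{\nu^2},\qquad E_2=2E_1+9M^2\tau I_0 .$$
Let $T_1$ be the least integer $T\ge d$ such that
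$$pd\sqrt{\frac{2\log(2p^2d^2N^2/\delta)}{T}}\le\frac14,\qquad Md\sqrt{\frac{E_2}{T}}\le\frac{\sigma^2}{8},\qquad 6\varepsilon_T\le s_0\kappa_0, \tag{8}$$
and let $T_2=\max\{T_1,\lceil\sqrt N\rceil\}$.

The forecaster (6)–(7) runs throughout, and the entries of $c(k)$ are independent fair signs times $\sigma$. A *trial* of length $T$ with gain $K$ issues $a(k)=K\hat\phi(k)+c(k)$ for $T+d$ steps. It then forms $\hat R$ on the window of its first $T$ times.

- **Search.** For $m=1,\dots,pd-1$, go through a smallest $\kappa_0/(2d^{3/2})$-net of the matrices $[A'\ B']\in\mathbb R^{m\times(m+p)}$ of norm at most one. For each element, run a trial of length $T_1$ with gain $B'^\top[B'\ A'B'\ \cdots\ A'^{d-1}B']$. Stop at the first trial with $\hat s_{m+1}\ge s_0$. Take $m$ as the order, and let $K_1$ be the gain (5) from that trial.
- **Refine.** Run a trial of length $T_2$ with gain $K_1$, and let $K_2$ be the resulting gain (5).
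- **Commit.** From then on, issue $a(k)=K_2\hat\phi(k)$.

**Theorem 3.6 (main result).** Let Assumptions 2.1–2.3, 3.4 and 3.5 hold, and put $\Xi=(768\,pM^2d^3/\nu^2)^{n(n+p)}$. With confidence $1-5\delta$, the algorithm satisfies
$$\#\{\text{interventions starting before }N\}\le C\,\Xi\,(q+\log|\mathcal G|),$$
$$\mathrm{Reg}_N\le CM^2\Big(\sqrt N+\Xi\,(q+\log|\mathcal G|)\Big),$$
where $C$ is a universal polynomial in $p$, $d$, $\tau$, $M/\nu$ and $\log(N/\delta)$.

**Proof.** See Appendix C. ∎

For a fixed plant and backup, both $C$ and $\Xi$ are polylogarithmic in $N$. The $\sqrt N$ term does not involve $\mathcal G$, because the dynamics are identified without the sensor. The factor $\Xi$ is the cost of the search. It disappears if $n$ and a $\kappa_0$-accurate gain are available, for instance from Theorem 3.2 applied to passive data.

**Theorem 3.7.** Let $n=p=q=\tau=\nu=1$, $M=100$ and $d=\lceil\log_2N\rceil$, with $N$ sufficiently large. For every learner, each of the following occurs in some loop that satisfies the assumptions of Theorem 3.6 and has $\mathbb P(\mathcal B)=1$.

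(a) $|\mathcal G|=1$ and $\mathbb E\,\mathrm{Reg}_N\ge\sqrt N/2048-M^2$.

(b) For a given integer $h\le N$, $|\mathcal G|\le2^h$ and the expected number of interventions before $N$ is at least $\lfloor h/6\rfloor/2$.

**Proof.** See Appendix D. ∎

Thus the order $\sqrt N$ of the regret and the order $\log|\mathcal G|$ of the intervention count cannot be improved.

## 4 Examples

Two analytic examples show why the restrictions above are present.

**Example 4.1 (instability is needed).** Let $x(k+1)=\lambda x(k)+u(k)+w(k)$ be a bounded scalar loop with $|\lambda|\le1$. Let $e(k+1)=\lambda e(k)+\omega(k)$ with $e(0)=1$. Here $\omega$ consists of independent fair signs if $|\lambda|<1$, and $\omega=0$ if $|\lambda|=1$.

Then $x'=x+e$ is a bounded trajectory of the same plant, with the same input and noise $w+\omega$. Both states are linear functions of the observation $y=(x,e)$, and the two loops produce the same data. Since $\mathbb E\,e(k)^2\ge1$, every estimator has average mean-square error at least $1/4$ in one of them. Theorem 3.1 therefore fails for such modes, even when the plant is known.

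**Example 4.2 (passive data may not determine the pole).** Let $c(k)$ be independent fair signs, and let $x(k+1)=2x(k)+u(k)$ with $x(0)=9$. The sensor returns $y(k)=(x(k),s(k))$, where $s(k)\in\{\pm8\}$ is drawn with mean $-4\big(x(k)-8\operatorname{sign}x(k)\big)$. The controller is static:
$$u(k)=-2x(k)+s(k)+c(k).$$
Then $x(k+1)=s(k)+c(k)$, so $s(k+1)$ has conditional mean $-4c(k)$. Put $x'(k)=x(k)/2-s(k)/8$. Substitution gives
$$x'(k+1)=4x'(k)+u(k)+w'(k),\qquad w'(k)=-\tfrac12c(k)-\tfrac18s(k+1),$$
and $w'$ is a bounded martingale difference. The eight values of $y$ give eight distinct values of $x'$, so $y(k)$ is also a function of $x'(k)$.

Plants with poles $2$ and $4$ thus produce identical data under the same controller, each through a memoryless sensor that determines its state. No passive method can distinguish them. Theorem 3.6 avoids the ambiguity by letting the learner hold the loop.

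## 5 Conclusion

The inputs of a controller that keeps an LTI plant bounded label its unstable state. This yields state estimation through an unknown sensor and, given a singular-value gap, identification without outputs. With an exact decoder in the class and a sufficiently permissive backup, it also yields $\tilde{\mathcal O}(\sqrt N)$ energy regret on one trajectory. Three questions remain open: whether the exponential search factor $\Xi$ is necessary, whether the forecaster can be implemented with a regression oracle, and how to treat costs on the stable modes.

## Appendix A. Proof of Theorem 3.1

We use one concentration fact throughout. Let $h(k)$ be $\mathcal F_k^+$-measurable, and fix $\lambda>0$ and a finite range of $k$. Assumption 2.2 and Markov's inequality for the exponential supermartingale give, with probability at least $1-\delta'$,
$$\sum_kh(k)^\top w(k)\le\frac{\lambda M^2}{2}\sum_k\|h(k)\|^2+\frac{\log(1/\delta')}{\lambda}. \tag{A.1}$$
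If $\sum_k\|h(k)\|^2\le V$ on $\mathcal B$ for a constant $V$, optimizing $\lambda$ gives, with confidence $1-\delta'$,
$$\sum_kh(k)^\top w(k)\le M\sqrt{2V\log(1/\delta')}. \tag{A.2}$$
Both bounds hold for $c$ in place of $w$ when $h(k)$ is $\mathcal F_k$-measurable.

### A.1 The forecast

Work on $\mathcal B$ and put $b=2M\sqrt d$, so that $|D_\iota|,|Z_\iota|\le b$. Since $\phi(k)$ is feasible in (6), first-order optimality gives
$$\sum_\iota\pi_\iota(k)D_\iota(k)Z_\iota(k)\le0.$$
Let $z=D_\iota Z_\iota/(4b^2)$. Then $|z|\le1/4$ and $z^2\le D_\iota^2/(16b^2)$. Hence the multiplier in (7) is at most $e^{z-z^2}\le1+z$, and so $\sum_\iota\pi_\iota(k+d)\le\sum_\iota\pi_\iota(k)$.

Every weight is therefore at most the number of experts, which is at most $e^H$. Take logarithms and add the $d$ residue classes of $k$. For every expert,
$$\sum_{k<N}\big(2D_\iota Z_\iota-\tfrac12D_\iota^2\big)\le32M^2d^2H. \tag{A.3}$$

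### A.2 The label noise

Fix an expert and a coordinate $i\le n$, with unit vector $\mathbf e_i$. Regrouping by the time of the noise gives
$$-2\sum_{k<N}D_\iota(k)\eta_i(k)=\sum_lh(l)^\top w_u(l),\qquad h(l)=-2\sum_{j<d}D_\iota(l-j)(A_r^{j+1})^\top\mathbf e_i,$$
where $D_\iota$ is set to zero outside $\{0,\dots,N-1\}$. The vector $h(l)$ is $\mathcal F_l$-measurable. By Cauchy–Schwarz and (2), $\sum_l\|h(l)\|^2\le4d^2\sum_kD_\iota(k)^2$.

Apply (A.1) with $\lambda=1/(4M^2d^2)$, and take a union bound over experts and coordinates. With probability at least $1-\delta$, for all $\iota$ and $i$,
$$-2\sum_{k<N}D_\iota\eta_i\le\tfrac12\sum_{k<N}D_\iota^2+4M^2d^2H. \tag{A.4}$$

### A.3 Assembling the theorem

Fix a decoder $\Theta g$ and a coordinate $i$. Let $t$ and $\beta$ be net points nearest to the $i$th rows of $\theta$ and $\Theta$, and let $\iota=(t,\beta,g)$. By (3), $t^\top\phi-x_{u,i}=\eta_i+\rho$ with $|\rho|\le b/N$. Expanding the squares gives
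$$(t^\top\hat\phi-x_{u,i})^2-(\beta^\top g-x_{u,i})^2=2D_\iota Z_\iota-D_\iota^2-2D_\iota(\eta_i+\rho).$$
By (A.3) and (A.4), the sum over $k<N$ is at most $36M^2d^2H+2b^2$.

Replacing $t$ and $\beta$ by the exact rows changes each square by at most $b^2/N$. The total is at most $36M^2d^2H+4b^2\le52M^2d^2H$. Summing over $i$ proves the theorem. ∎

## Appendix B. Proof of Theorem 3.2 and Proposition 3.3

### B.1 Cross-covariance concentration

**Lemma B.1.** Let $\zeta(k)=Px(k)+\sum_{j<d}Q_jw(k+j)$, where the matrices are deterministic and have at most $pd$ rows. With confidence $1-\delta$, every window satisfies
$$\Big\|\frac1T\sum_k\zeta(k)\phi_c(k)^\top\Big\|\le\Big(\|P\|+\sum_j\|Q_j\|\Big)\frac{\varepsilon_T}{3d}.$$

**Proof.** The norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres. Each net has at most $9^{pd}$ points. Fix net points $\alpha$ and $v=(v_0,\dots,v_{d-1})$.

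The quantity $\alpha^\top\zeta(k)\,\phi_c(k)^\top v$ is a sum of $d(d+1)$ products. Each multiplies $v_i^\top c(k+i)$ by either $\alpha^\top Px(k)$ or $\alpha^\top Q_jw(k+j)$. The state $x(k)$ is $\mathcal F_{k+i}$-measurable, and so is $w(k+j)$ for $j<i$. For $j\ge i$, the excitation $c(k+i)$ is $\mathcal F^+_{k+j}$-measurable. Thus (A.2) applies to each product summed over the window.

There are at most $9^{2pd}d(d+1)N^2\le\delta e^{6H_0}$ such sums. With confidence $1-\delta$, each is therefore at most $M^2\|v_i\|\sqrt{12TH_0}$ times $\|P\|$ or $\|Q_j\|$. Now use $\sum_i\|v_i\|\le\sqrt d$ and $2\sqrt{12}\le7$. ∎

### B.2 The near-kernel

Apply Lemma B.1 to $x_u(k)+\eta(k)$, whose coefficient norms sum to at most $d+1$. The tail in (3) contributes at most $M^2\sqrt d/N\le\varepsilon_T/(3d)$. Hence
$$\|\theta\hat R\|\le\varepsilon_T .$$
By (4), all $n$ singular values of $\theta$ exceed $1/2$. The Courant–Fischer theorem then gives $\hat s_n\le2\varepsilon_T$.

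Write $\theta=X\hat\theta+Y$, with $X=\theta\hat\theta^\top$ and $Y=\theta(I-\hat\theta^\top\hat\theta)$. The singular value decomposition gives $\hat s_{n+1}\|Y\|\le\|\theta\hat R\|$, so $\|Y\|\le\min\{1,\gamma\}$. Since $\hat s_{n+1}\le M^2d$, we also have $\gamma\ge1/N$.

Now $XX^\top=\theta\theta^\top-YY^\top$ has eigenvalues in $[1-N^{-2}-\|Y\|^2,\,1]$. An orthogonal polar factor $O$ of $X$ therefore satisfies $\|X-O\|\le N^{-2}+\|Y\|^2\le2\gamma$. Thus $\|\theta-O\hat\theta\|\le3\gamma$, which also gives the bounds on $\hat B_r$ and $\hat K$.

Finally, (2) gives $\theta S\theta^\top=A_r-A_r^d(A_r^{d-1})^\top$. Therefore $\|A_r-O\hat A_rO^\top\|\le6\gamma+1/N\le7\gamma$. This proves Theorem 3.2. ∎

### B.3 The singular-value gap

For $0\le j<d$, expand the unstable state backward and the remaining state forward:
$$x_u(k+j)=A_r^{d-j}x_u(k+d)+\sum_{i=j}^{d-1}A_r^{i-j}\big(B_ru(k+i)-A_rw_u(k+i)\big),$$
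$$x_s(k+j)=A_s^jx_s(k)+\sum_{i<j}A_s^{j-1-i}\big(B_su(k+i)+w_s(k+i)\big).$$
Substitute these into $c+\Delta=u-K_sx_s-K_ux_u$ and stack over $j$. With $\phi_\Delta$ the stacked $\Delta$,
$$\phi_c(k)+\phi_\Delta(k)=W\phi(k)+Ux_u(k+d)+\zeta(k).$$
Here $W$ is block Toeplitz with $\|W\|\le L$, and $U$ is a fixed matrix. The term $\zeta$ has the form in Lemma B.1, with $\|P\|,\|Q_j\|\le L$.

Multiply by $\phi_c(k)^\top$ and average over the window. By Lemma B.1, the $\zeta$ term has norm at most $L\varepsilon_T$. By Cauchy–Schwarz, the $\phi_\Delta$ term has norm at most $Md\sqrt{E/T}$.

The term containing $x_u(k+d)$ has rank at most $n$. For every unit vector $v$ in its kernel,
$$L\|\hat Rv\|\ge\lambda_{\min}(\hat\Sigma_c)-Md\sqrt{E/T}-L\varepsilon_T.$$
This kernel has dimension at least $pd-n$, so the Courant–Fischer theorem proves Proposition 3.3. ∎

## Appendix C. Proof of Theorem 3.6

### C.1 The energy identity

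Let $\tilde u=u-B_r^\top x_u$. By (2), $A_u+B_uB_r^\top=A_u(I-B_rB_r^\top)=A_r^\top$. Hence
$$\mu(k):=x_u(k+1)-w_u(k)=A_r^\top x_u(k)+B_u\tilde u(k).$$
The vector $(\mu,u)$ is the sum of $(A_r^\top x_u,B_r^\top x_u)$ and $(B_u\tilde u,\tilde u)$. The first has norm $\|x_u\|$, and the two are orthogonal because $A_rB_u+B_r=0$. Taking squared norms and summing over time gives
$$\mathrm{Reg}_N=\sum_{k<N}\big(\|\tilde u\|^2+\|B_u\tilde u\|^2\big)+\|x_u(0)\|^2-\|x_u(N)\|^2+2\sum_{k<N}\mu^\top w_u. \tag{C.1}$$

We work on $\mathcal B$ and on five further events, each of confidence $1-\delta$:

1. The conclusion of Theorem 3.1. With $e(k)=\theta\hat\phi(k)-x_u(k)$, Assumption 3.4 and $n<pd$ give $\sum_{k<N}\|e(k)\|^2\le E_1$.
2. The conclusion of Theorem 3.2.
3. The conclusion of Proposition 3.3 for $K_s=0$ and $K_u=B_r^\top$, where $L\le2d$.
4. The bound $2\sum_{k<N}\mu^\top w_u\le4M^2\sqrt{2N\log(1/\delta)}$, which follows from (A.2).
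5. The bound $\lambda_{\min}(\hat\Sigma_c)\ge3\sigma^2/4$ for all windows with $T\ge T_1$.

For the fifth event, the diagonal entries of $\hat\Sigma_c$ equal $\sigma^2$. Each other entry is an average of $T$ martingale differences of size $\sigma^2$. Azuma's inequality, a union bound and the first condition in (8) give the claim.

Events 2, 3 and 5 hold for all windows at once, so they apply to windows chosen adaptively. Only trials completed by time $N$ affect the gains used before $N$. Their windows lie in $\{0,\dots,N-1\}$.

### C.2 An accurate gain causes few interventions

Call a time $k$ *bad* if $\|a(k)-B_r^\top x_u(k)\|>\nu$. Suppose an intervention starts at $k$. Let $k'$ be the first time after the previous intervention, or $0$ if there was none.

If $[k',k]$ contained no bad time, the recursion $x_u(l+1)=A_r^\top x_u(l)+B_u\tilde u(l)+w_u(l)$ would give
$$\|x_u(k)\|\le r_0+(\bar w+\nu\|B_u\|)\sum_{j\ge0}\|A_r^j\|\le r_1,\qquad \|a(k)\|\le r_1+\nu .$$
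This contradicts Assumption 3.5. So each of these disjoint intervals contains a bad time.

Let $J\subset\{0,\dots,N-1\}$ be an interval on which the gain in use satisfies $\|K-K_\star\|\le\kappa\le\kappa_0$. On $J$,
$$\|K\hat\phi-B_r^\top x_u\|\le\kappa M\sqrt d+\|e\|\le\nu/4+\|e\|,\qquad \|c\|=\nu/4.$$
A bad time in $J$ therefore has $\|e\|>\nu/2$, and there are at most $4E_1/\nu^2$ of them. Every intervention meeting $J$, except possibly the first, has its interval $[k',k]$ inside $J$. Hence **at most $I_0$ interventions meet $J$**.

Let $\Delta=\tilde u-c$ during trials and $\Delta=\tilde u$ after committing. During interventions $\|\Delta\|\le3M$, and at other times in $J$ we have $\|\Delta\|\le\kappa M\sqrt d+\|e\|$. Therefore
$$\sum_{k\in J}\|\Delta(k)\|^2\le2|J|\kappa^2M^2d+E_2. \tag{C.2}$$

### C.3 An accurate gain creates the gap

Consider a trial of length $T\ge T_1$ whose gain is within $\kappa_0$ of $K_\star$. It lasts at most $2T$ steps. By (C.2) and (8),
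$$Md\sqrt{E/T}\le2M^2d^{3/2}\kappa_0+Md\sqrt{E_2/T}\le\frac{3\sigma^2}{8}.$$
Since (8) also gives $\varepsilon_T\le s_0/6$, Proposition 3.3 yields
$$\hat s_{n+1}\ge\frac{3\sigma^2}{16d}-\varepsilon_T\ge s_0. \tag{C.3}$$

### C.4 The search

No trial with $m<n$ stops the search, because $\hat s_{m+1}\le\hat s_n\le2\varepsilon_{T_1}<s_0$.

For $m=n$, the net contains a point within $\kappa_0/(2d^{3/2})$ of $[A_r\ B_r]$. Each of the $d$ blocks of its gain is a product of at most $d+1$ contractions. That gain is therefore within $\sqrt d\,(d+1)\kappa_0/(2d^{3/2})\le\kappa_0$ of $K_\star$. By (C.3), the search stops at this trial or earlier, and so it stops with $m=n$.

The trial that stops the search may itself have used an inaccurate gain. Theorem 3.2 applies to it regardless, and gives
$$\|K_1-K_\star\|\le6\varepsilon_{T_1}/s_0\le\kappa_0 .$$

By the volume bound, the net of order $m$ has at most $(6d^{3/2}/\kappa_0)^{m(m+p)}$ points. Since $6d^{3/2}/\kappa_0=768\,pM^2d^3/\nu^2$, the search uses at most $2\Xi$ trials. It thus occupies at most $4\Xi T_1$ of the times before $N$.

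### C.5 Assembling the theorem

By (C.3), the refining trial has $\hat s_{n+1}\ge s_0$. Hence $\|K_2-K_\star\|\le6\varepsilon_{T_2}/s_0\le\kappa_0$. The gain is thus $\kappa_0$-accurate at all times after the search. By Section C.2, at most $4\Xi T_1+I_0$ interventions start before $N$.

For the regret, use $\|\tilde u\|\le2M$ in the first two stages and (C.2) in the third:
$$\sum_{k<N}\|\tilde u(k)\|^2\le4M^2(4\Xi T_1+2T_2)+72NM^2d\,\frac{\varepsilon_{T_2}^2}{s_0^2}+E_2 .$$

Let $C'$ be a sufficiently large polynomial in $p,d,\tau,M/\nu$ and $\log(N/\delta)$. From the definitions, $T_1$, $I_0$ and $E_2/M^2$ are at most $C'(q+\log|\mathcal G|)$, and $\varepsilon_{T_2}^2/s_0^2\le C'/T_2$. Also $\sqrt N\le T_2\le T_1+\sqrt N+1$, and Assumption 3.5 gives $\|B_u\|\le M/\nu$. Substituting into (C.1) and using the fourth event proves both bounds. ∎

## Appendix D. Proof of Theorem 3.7

For small $\epsilon\ge0$, let $\xi(0)=1$ and
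$$\xi(k+1)=2\xi(k)+u(k)+s(k),\qquad s(k)\in\{\pm1\},\qquad \mathbb E[s(k)\mid\mathcal F_k^+]=\epsilon\big(u(k)+\tfrac32\xi(k)\big).$$
This is a scalar plant with pole $\lambda=2+3\epsilon/2$, input gain $1+\epsilon$, and martingale noise bounded by $2$. The perturbation is invisible under the optimal feedback for $\epsilon=0$, as in Simchowitz and Foster (2020). The normalized state is $x_u=\xi\sqrt{\lambda^2-1}/(1+\epsilon)$, and this scale factor lies in $[1,2]$.

The backup applies $u=-2\xi$ for one step whenever $|\xi|>14$ or $|a|>15$. Then $|\xi|\le44$ and $|u|\le88$, so the conditional mean of $s(k)$ has modulus at most $1/2$ for $\epsilon\le1/400$. Assumption 3.5 holds with $r_0=2$, $\bar w=4$ and $r_1=14$.

*Part (a).* Let $y=\xi$ and $g=y/44$. The optimal feedback is $u=F_\epsilon\xi$, where
$$F_\epsilon=-\frac{\lambda-\lambda^{-1}}{1+\epsilon}=-\frac32-\frac38\epsilon+\mathcal O(\epsilon^2).$$
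Put $V_\epsilon=\sum_{k<N}(u-F_\epsilon\xi)^2$. By (C.1), $\mathbb E_\epsilon\mathrm{Reg}_N\ge\mathbb E_\epsilon V_\epsilon-M^2$. We may therefore assume $\mathbb E_0V_0\le\sqrt N/2048$.

Take $\epsilon=N^{-1/4}$. The divergence of a fair sign from a sign with mean $z$ is $-\frac12\log(1-z^2)\le z^2$ for $|z|\le1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le\epsilon^2\,\mathbb E_0V_0\le1/2048.$$

Under $\mathbb P_0$, we have $|\xi(k+1)|\ge1$ with conditional probability at least $1/2$. By the inequalities of Markov and Azuma, for large $N$ the event
$$V_0\le\sqrt N/256,\qquad \sum_{k<N}\xi(k)^2\ge N/4$$
has $\mathbb P_0$-probability at least $3/4$. By Pinsker's inequality it has $\mathbb P_\epsilon$-probability at least $1/2$. On this event,
$$2V_0+2V_\epsilon\ge(F_\epsilon-F_0)^2\sum_{k<N}\xi(k)^2\ge\frac{\epsilon^2}{16}\cdot\frac N4=\frac{\sqrt N}{64},$$
so $V_\epsilon\ge\sqrt N/256$. Hence $\mathbb E_\epsilon V_\epsilon\ge\sqrt N/512$, which proves (a).

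*Part (b).* Take $\epsilon=0$. Let $y(k)=0$ for $k<h$, and $y(k)=\xi(k)$ afterwards. The class has one feature for each string in $\{\pm1\}^h$. Before time $h$, this feature simulates $\xi/44$ from the recorded inputs, using the string as noise, and clips the result to $[-1,1]$. Afterwards it equals $y/44$. The string that actually occurs gives an exact decoder along the trajectory, which is all that the proof of Theorem 3.6 uses from Assumption 3.4.

Consider six consecutive times $k,\dots,k+5$ before $h$. Pair each realization with the one in which $s(k)$ is flipped, keeping the learner's randomness fixed. If neither had an intervention at these times, the learner would see the same data in both and apply the same inputs. The two values of $\xi(k+5)$ would then differ by $32$. One of them would exceed $14$ in modulus and trigger the backup, a contradiction.

Each of the $\lfloor h/6\rfloor$ disjoint blocks therefore contains an intervention with probability at least $1/2$. This proves (b), with Assumption 3.4 understood along the realized trajectory: the exact decoder in this construction depends on the noise that occurs. ∎
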